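# Policy Iteration is PSPACE-hard to predict, even when its switches are randomly dropped or briefly delayed

Claude

*Autonomous unpublished manuscript*

***Abstract*— Greedy Policy Iteration (PI) can take exponentially many iterations on discounted Markov Decision Processes (MDPs). The classical example is delicate, however: experiments by Hollanders, Delvenne and Jungers suggest that it collapses when one random switch is withheld at each iteration.**

**We show that PI can carry out arbitrary polynomial-space computations in spite of such omissions. From any quantified Boolean formula we build a polynomial-size MDP, with at most two actions per state, on which the optimal policy returned by PI reveals the truth value of the formula. We assume, as usual, that PI switches only on strict improvement. The result holds for total reward and for every discount factor above an instance-dependent threshold of polynomial bit length, from all but an exponentially small fraction of the initial policies. The same MDP works for every schedule whose delays obey a unary bound fixed before the construction. With overwhelming probability, it also works for every randomized rule that gives all improvable states the same chance up to a fixed factor. Predicting the output is therefore PSPACE-complete for greedy PI, and PSPACE-hard for the all-but-one rule, for Random PI and for the Random-Edge simplex method.**

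## I. Introduction

A Markov Decision Process (MDP) models a system that moves at random between finitely many *states*. In each state a controller selects an *action*, which yields a reward and determines the distribution of the next state. A *policy* selects one action per state, and the aim is to maximize the expected sum of the rewards, possibly discounted by a factor $\lambda$ per step. We refer to [15] for the general theory.

*Policy Iteration* (PI) evaluates the current policy, finds the states in which another action looks better, and switches some of them. Its *greedy* version switches all of them. Ye [18] proved that greedy PI is strongly polynomial when $\lambda<1$ is fixed. Fearnley [6], building on Friedmann [9], gave an exponential lower bound for total reward. Hollanders, Delvenne and Jungers [11] transferred it to discount factors close to 1, and Zhong and Ye [19] recently obtained an exponential bound for deterministic MDPs.

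It is natural to ask whether such examples say something about the method or only exploit its exact timing. The paper [11] closes with an experiment on this point. When one improving switch, chosen at random, is left out at each iteration, the exponential growth on Fearnley's example seems to disappear. One may thus hope that a little disorder in the switches, or in the initial policy, prevents any long and elaborate behavior.

Lower bounds are known for several individual variants. Friedmann, Hansen and Zwick [10] treated the Random-Edge simplex rule, Avis and Friedmann [2] treated Cunningham's cyclic rule, and Disser and Mosis [4] gave one family for three classical deterministic rules. Christ and Yannakakis [3] showed that greedy PI remains slow when the numerical data are perturbed.

A stronger form of hardness is that the algorithm can be made to *compute*. This idea is due to Disser and Skutella [5] and to Adler, Papadimitriou and Rubinstein [1]. The latter conjectured that most simplex rules are PSPACE-complete to predict, and also discussed randomized rules. Fearnley and Savani proved PSPACE-completeness for Dantzig's rule on MDPs [7] and for all-switches strategy improvement on two-player games [8]. Each of these proofs follows one deterministic trajectory. To our knowledge, no such result was known for greedy PI on MDPs, or for any of the standard randomized rules.

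We prove such a result for two whole classes of rules with a single construction.

- A run is *$W$-fair* if no state stays improvable for $W$ iterations without being switched. Subject to this, an adversary who knows the optimal policy may choose the switches. Our MDP is built after $W$ is given, and its size grows with $W^2$.
- A randomized rule is *$\kappa$-balanced* if any two improvable states have the same chance of being switched, up to a factor $\kappa$. Greedy PI, the all-but-one rule of [11], the Random PI of Mansour and Singh [12] and Random-Edge are all 1-balanced.

Given $W$, $\kappa$ and a quantified Boolean formula, we build an MDP on which all these variants evaluate the formula and record the answer in the policy they return (Theorem 3). They do so from almost every initial policy, for every discount factor close enough to 1, and, in the randomized case, with exponentially small probability of error. Finding *some* optimal policy takes polynomial time by linear programming, so the difficulty lies in predicting *which* one is returned. As a by-product, for fixed $\kappa$, one family of $n$-state MDPs forces $2^{\Omega((n/\log n)^{1/3})}$ iterations on all $\kappa$-balanced rules from a random initial policy (Corollary 2).

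Several ingredients are borrowed. Cycles that hide a large gain until they are closed come from [9], [6], and long cycles that close slowly but open quickly come from [10]. Our register is related to the counter of Melekopoglou and Condon [13]. Circuits were encoded in MDPs in [14] and [7], recording an answer in a tie follows [7], and treating the discount as a perturbation follows [11]. The new element is a mechanism by which a circuit inside the MDP chooses the next cycle to close. It tolerates wrong transient outputs of the circuit and needs only coarse bounds on timing.

Section II sets out the algorithms and a simple model of computation. Section III describes the MDP, and Section IV determines which actions are attractive in each of its parts. Section V follows a run of PI and proves the main result.

## II. Definitions and preliminaries

### A. Markov Decision Processes

Our MDPs have $n$ states, each with one or two actions, and a further absorbing state $\tau$ of value 0. Action $u$ at state $s$ has reward $r_s^u$ and transition probabilities $P^u_{s,s'}$. Every policy $\pi$ will be *proper*, meaning that it reaches $\tau$ with probability 1. Let $P^\pi$ and $r^\pi$ be its transition matrix and reward vector on the states other than $\tau$. For $0<\lambda\le1$, its *value* $x^\pi$ solves
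$$(I-\lambda P^\pi)x^\pi=r^\pi .$$
The case $\lambda=1$ is the total-reward criterion. The *appeal* of action $u$ at $s$ is $r_s^u+\lambda\sum_{s'}P^u_{s,s'}x^\pi(s')$. A state is *improvable* if its unused action has strictly greater appeal than its current one.

### B. Policy Iteration and switching rules

**Algorithm 1** Policy Iteration

**Require:** an initial policy $\pi$.

1. **while** some state is improvable under $\pi$ **do**
2. &emsp;Choose a nonempty set of improvable states and switch their actions.
3. **end while**
4. **return** $\pi$.

*Theorem 1 (see [15]):* If all policies are proper, every run of Algorithm 1 terminates with an optimal policy.

*Definition 1:* A run is *$W$-fair* if every state that is improvable at $W$ consecutive iterations is switched at one of them.

*Definition 2:* A randomized rule for line 2 is *$\kappa$-balanced* if, conditionally on the run so far, the switching probabilities of any two improvable states differ by a factor of at most $\kappa$. The rule may otherwise depend arbitrarily on the MDP and on the history.

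Greedy PI is 1-fair. The following rules are 1-balanced by symmetry.

- The *all-but-one* rule omits one uniformly random improvable state, unless there is only one.
- *Random PI* chooses a uniformly random nonempty set of improvable states.
- *Random-Edge* chooses one uniformly random improvable state. On our MDPs, this is the simplex rule of the same name applied to the standard linear program, whose feasible bases are the policies [10].

We also consider the *cyclic rule*. It sweeps repeatedly through the states in the order of their numbers, and switches each state that is improvable when its turn comes.

### C. Programs

A *word* is a vector $z\in\{0,1\}^K$, and we set $z_{K+1}=0$. If $z_i=0$, the *move at $i$* sets $z_i$ to 1 and erases the maximal block of ones, possibly empty, at positions $i-1,i-2,\dots$. A move increases $\sum_j z_j2^{j-1}$, so at most $2^K-1$ moves can be made in succession.

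A *request* is a pair $(j,\beta)$ with $1\le j\le K$ and $\beta\in\{0,1\}$, or one of two symbols $A_0,A_1$. Consider a circuit of NOT gates and binary AND gates that reads a word and outputs one bit per request, together with one more bit called the *colour*. We call it a *program* if the following holds, starting from the zero word.

- At each word $z$ reached, exactly one request bit equals 1. Either the request is $(i,z_{i+1})$ with $z_i=0$, and the program makes the move at $i$, or it is $A_\omega$, and the program halts with answer $\omega$.
- Consecutive words have different colours.

We write $G$ for the number of AND gates and $D$ for the depth, counted in AND gates.

*Lemma 1:*

(a) For $K\ge2$, there is a program with $G=O(K\log K)$ and $D=O(\log K)$ that makes $2^K-1$ moves.

(b) From a quantified Boolean formula, one can build in polynomial time a program whose answer is the truth value of the formula.

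*Proof:* (a) Move at the lowest zero, answer 1 if there is none, and use $z_1$ as the colour. This is binary counting. The conjunctions $z_1\wedge\dots\wedge z_j$ are computed by repeated doubling.

(b) Let the formula be $Q_k\xi_k\cdots Q_1\xi_1\,\varphi(\xi)$. Take $K=2k$ and store $\xi_i$ in $z_{2i}$. A word is *clean* if its odd positions are all zero. At a clean word, call $i$ *undecided* if $\xi_i=0$ and either $Q_i=\exists$ and $\varphi(\xi)=0$, or $Q_i=\forall$ and $\varphi(\xi)=1$. The program acts as follows.

- At a clean word, it moves at $2i-1$ for the least undecided $i$. If there is none, it answers $\varphi(\xi)$.
- At any other word, let $2i-1$ be the highest odd position holding a one. The program moves at the highest zero below this position. If there is none, it moves at $2i$.

After a move at $j>1$, position $j-1$ holds a zero. From a clean word, the program therefore moves at $2i-1,2i-2,\dots,1$ and then at $2i$. This produces the clean word with $\xi_i=1$, all lower variables zero and all higher variables unchanged. The positions of the moves alternate in parity, starting with an odd one and ending with an even one. We use this parity as the colour, and colour 1 when answering.

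We claim that from a clean word with $\xi_i=\dots=\xi_1=0$, the program reaches, without changing higher variables, a clean word at which no index up to $i$ is undecided and $\varphi(\xi)$ equals $Q_i\xi_i\cdots Q_1\xi_1\varphi$. This is trivial for $i=0$. For $i>0$, induction first gives the value of the branch $\xi_i=0$. If this value settles $Q_i$, we are done. Otherwise $i$ is the least undecided index, and the program passes to the branch $\xi_i=1$. Induction gives the value of that branch, which is the required one. The case $i=k$ proves (b). ∎

## III. An MDP that runs a program

Fix a program and an integer $W\ge2$, and set
$$F=4W(D+3),\qquad E=D+F+4,\qquad L=4WE,$$
$$\Delta_j=4^{\,j-K-1},\quad \alpha=2^{-D}\Delta_1,\quad \eta=\frac{\alpha}{256},\quad \delta=\frac{\eta\alpha}{32L},\quad \varepsilon=\frac{\eta\delta}{2L}.$$

The MDP contains one long cycle, called a ring, for each request. The word is stored in the set of closed rings. Many rings would gain by closing, but they can only do so one state at a time, and each change of colour reopens one of their halves. The circuit makes the requested ring close quickly. It acts through a slow filter, which blocks its transient errors.

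*Example 1:* Rewards are zero unless specified, and any unassigned probability leads to $\tau$.

A *signal* is a pair of states $p=(p^0,p^1)$ with a positive number called its *amplitude*. A *lane* is a sequence of states, each with two actions, *leave* and *advance*. Advancing has reward $-\varepsilon$ and leads to the next state of the lane. For the last state, its destination is given below. The states of the MDP are numbered so that numbers increase along each lane.

1) **Register.** For $1\le j\le K+1$ there is a signal $u_j$ of amplitude $\Delta_j$, whose states have one action each. Both $u^0_{K+1}$ and $u^1_{K+1}$ lead to $\tau$, with rewards 1 and 0 respectively. For $j\le K$:
   - $u_j^0$ has reward $\Delta_j$ and leads to $u^0_{j+1}$ or $u^1_{j+1}$, with probability $1/2$ each;
   - $u_j^1$ leads to the head of ring $(j,0)$ or of ring $(j,1)$, with probability $1/2$ each.

2) **Circuit.** The input $z_j$ is given the signal $u_j$. A NOT gate exchanges the names of the two states of a signal. Consider an AND gate with input signals $p,p'$ of amplitudes $A\le A'$. It has a new signal $g$ of amplitude $A/2$.
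   - The state $g^1$ has actions 0 and 1. Action $\beta$ leads to $p^\beta$ with probability $1/2$ and to $p'^\beta$ with probability $A/(2A')$.
   - The state $g^0$ has one action, with the transitions of action 0 and reward $A/2$.

   All amplitudes are at least $\alpha$. For each output, with signal $p$ of amplitude $A$, we add a signal of amplitude $\alpha$. Its state $\beta$ has one action, which leads to $p^\beta$ with probability $\alpha/A$. We call these new signals $p_\rho$ for request $\rho$, and $q$ for the colour.

3) **Filters.** Each request $\rho$ has a lane of length $F$, its *filter*, with first state $f_\rho$. Leaving leads to $p_\rho^0$. Advancing from the last state leads to $p_\rho^1$.

4) **Rings.** Each request $\rho$ has a *ring*, also denoted $\rho$, with a *base* $b$ and a *target* $\bar b$. For ring $(j,\beta)$, these are $b=u_{j+1}^{1-\beta}$ and $\bar b=u_{j+1}^{\beta}$. For $A_0$ and $A_1$, they are $b=u^1_{K+1}$ and $\bar b=u^0_{K+1}$.

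   The ring consists of two lanes of length $L$, numbered 0 and 1. Its *head* is the first state of lane 0. Advancing from the end of lane 0 leads to the start of lane 1. Advancing from the end of lane 1 leads to $\bar b$ with probability $\delta$, and otherwise to the head. Leaving from the $i$-th state of lane $\beta$ leads to
$$b,\qquad q^\beta,\qquad f_\rho,\qquad p^0_\rho$$
with respective probabilities
$$1-2\eta,\qquad \eta,\qquad \eta\,\frac{i}{2L},\qquad \eta\Big(1-\frac{i}{2L}\Big).$$

5) **Output.** A state $o$ has actions 0 and 1. Action $\omega$ leads to the head of $A_\omega$.

A *leaver* is a lane state whose current action is to leave. A ring is *open* if one of its two lanes contains a leaver, and *closed* otherwise. A policy is *admissible* if more than a quarter of the states of every lane are leavers. In particular, leaving everywhere is admissible.

*Property 1:* The MDP has $n=O(G+KW^2(D+1))$ states. It can be built in time polynomial in $W$ and in the size of the program.

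This is immediate from the description.

*Property 2:* The fraction of policies that are not admissible is at most $ne^{-W}$.

*Proof:* There are fewer than $n$ lanes, each of length at least $F\ge12W$. By Hoeffding's inequality, a uniformly random policy violates the condition on a given lane with probability at most $e^{-F/8}$. ∎

*Property 3:* Under every policy and from every state, the expected time to reach $\tau$ is at most $2n/\delta$, and the total-reward value lies in $[-2,2]$.

*Proof:* Cut the walk into segments whenever it leaves a ring for $q^\beta$, $f_\rho$ or $p_\rho^0$. Apart from these transitions, the only cycles are the rings. A segment meets at most one filter and at most $K$ rings, and it spends an expected time of at most $2L/\delta$ in each ring. Its expected length is thus at most $n/\delta$. Its expected cost from advancing is at most $F\varepsilon+2KL\varepsilon/\delta\le(K+1)\eta<1$.

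A segment collects at most $4/3$ from the register. It collects at most $1/4$ from the gates, whose rewards are at most $1/8$ and at least double along a path. It ends in a cut with probability at most $2K\eta\le1/5$, so the expected number of segments is at most $5/4$. Both bounds follow from the Markov property, since $\frac54(\frac43+\frac14)<2$. ∎

## IV. Preferred actions

In this section we fix a policy, and $x$ denotes its total-reward value. A state *prefers* an action if the total-reward appeal of that action exceeds that of the other by at least $\varepsilon$. This margin lets us treat the discount as a perturbation, in the spirit of [11]. Let
$$\lambda_0=1-\frac{\varepsilon\delta}{16n}.$$

*Lemma 2:* For $\lambda\in[\lambda_0,1]$, every value and every appeal differs from its total-reward counterpart by less than $\varepsilon/2$. Hence a preferred action has strictly greater appeal for all such $\lambda$.

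*Proof:* The discounted value $\tilde x$ satisfies $(I-\lambda P^\pi)(x-\tilde x)=(1-\lambda)P^\pi x$. By Property 3, $\|x-\tilde x\|_\infty\le4n(1-\lambda)/\delta$. Appeals therefore change by at most $2(1-\lambda)+4n(1-\lambda)/\delta\le3\varepsilon/8$. ∎

A signal $p$ of amplitude $A$ *carries* the bit $\beta$ if
$$|x(p^\beta)-x(p^{1-\beta})-A|\le18\eta .$$
Note that $18\eta<\alpha/8$. A ring is *enabled* if $x(\bar b)-x(b)\ge\alpha/2$, and *disabled* if $x(\bar b)-x(b)\le-\alpha/2$. The rings $A_0$ and $A_1$ are enabled under every policy.

The *slope* of ring $\rho$ is $y_\rho=x(f_\rho)-x(p_\rho^0)$. If $s$ is the $i$-th state of its lane $\beta$, the appeal of leaving at $s$ is
$$e(s)=(1-2\eta)x(b)+\eta\,x(p^0_\rho)+\eta\,x(q^\beta)+\eta\,\frac{i}{2L}\,y_\rho. \tag{1}$$
By Property 3, $|e(s)-x(b)|\le8\eta$. It follows that the head of an open ring has value within $9\eta$ of $x(b)$. In a closed ring, every state has value within $2L\varepsilon/\delta=\eta$ of $x(\bar b)$.

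We can now describe how a word is stored. Let
$$C(z)=\{(j,z_{j+1}):z_j=1\}.$$
A policy *represents* $z$ if all rings in $C(z)$ are closed and every other closed ring has the form $(j,1-z_{j+1})$ with $z_j=0$.

*Lemma 3:*

(a) If the policy represents $z$, each ring $(j,z_{j+1})$ is enabled and each ring $(j,1-z_{j+1})$ is disabled.

(b) If the set of closed rings is exactly $C(z)$, each $u_j$ carries $z_j$.

(c) Let $z'$ result from $z$ by the move at $i$. If the set of closed rings is $C(z)\cup\{(i,z_{i+1})\}$, the policy represents $z'$.

*Proof:* Let $\chi_{j,\beta}$ be 1 if ring $(j,\beta)$ is closed and 0 otherwise. Define
$$d_{K+1}=-1,\qquad d_j=\tfrac12(\chi_{j,1}-\chi_{j,0})\,d_{j+1}-\Delta_j .$$
By the estimates on the heads, the differences $x(u_j^1)-x(u_j^0)$ satisfy this recurrence with an error of at most $9\eta$ per step. They are therefore within $18\eta$ of $d_j$.

Suppose the policy represents $z$. We show by downward induction that $(2z_j-1)d_j\ge\Delta_j$. If $z_j=1$, then $d_j=|d_{j+1}|/2-\Delta_j\ge\Delta_j$. If $z_j=0$, then $d_j$ is $-\Delta_j$ or $-|d_{j+1}|/2-\Delta_j$. When only the rings in $C(z)$ are closed, equality holds throughout. This proves (a) and (b).

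For (c), the conditions are clear at levels $j\ge i$. At an erased position $j$, we have $z'_j=0$ and $z'_{j+1}=1-z_{j+1}$, so the closed ring $(j,z_{j+1})$ has the permitted form. The next lower position, if there is one, holds a zero and has no closed ring. Nothing changes below it. ∎

*Lemma 4:* Suppose the inputs of an AND gate $g$ carry $\beta$ and $\beta'$. If $\beta\ne\beta'$, then $g$ carries 0. If $\beta=\beta'$, then $g^1$ prefers action $\beta$, and $g$ carries $\beta$ whenever that action is used.

*Proof:* Let $\gamma$ be the appeal of action 1 minus that of action 0. It is within $18\eta$ of $(\beta+\beta'-1)A$. The difference $x(g^1)-x(g^0)$ equals $\gamma-A/2$ under action 1 and $-A/2$ under action 0. Each case follows. ∎

*Lemma 5:* The filter of $\rho$ has the following properties.

(a) A state that has a leaver later in the filter prefers to leave.

(b) If the filter contains a leaver, then $y_\rho\le0$. If all its states leave, then $y_\rho=0$.

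(c) If $p_\rho$ carries 0, all its states prefer to leave.

(d) If $p_\rho$ carries 1, a state with no later leaver prefers to advance. If, in addition, all states advance, then $\alpha/2\le y_\rho\le9\alpha/8$.

*Proof:* Leaving has appeal $x(p^0_\rho)$. Advancing has appeal $x(p_\rho^0)-c$ if there is a later leaver, and $x(p_\rho^1)-c$ otherwise, where $\varepsilon\le c\le F\varepsilon\le\eta$. All four statements follow. ∎

*Lemma 6:* Every ring $\rho$ has the following properties.

(a) If it is closed and enabled, all its states prefer to advance. If it is closed and disabled, all its states prefer to leave.

(b) If it is open and disabled, some leaver prefers to leave.

(c) If $y_\rho\le0$, a state that has a leaver later in its own lane prefers to leave.

(d) Suppose it is open, $y_\rho=0$ and $q$ carries $\beta$. If it is disabled, or if lane $1-\beta$ contains a leaver, then all states of lane $\beta$ prefer to leave.

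(e) Suppose it is open and enabled, $\alpha/2\le y_\rho\le9\alpha/8$, and $q$ carries $\beta$. Let $s^*$ be the last state of lane $\beta$. If $s^*$ leaves, all other states prefer to advance. The state $s^*$ prefers to leave if some other state leaves, and prefers to advance otherwise.

*Proof:* In (a), the appeal of advancing is within $\eta$ of $x(\bar b)$, and that of leaving is within $8\eta$ of $x(b)$. The claim follows since $\alpha/2-9\eta\ge\varepsilon$.

Now let the ring be open. For a state $s$, let $s'$ be the first leaver strictly after $s$ around the ring, so that $s'=s$ if $s$ is the only leaver. The appeal of advancing at $s$ is
$$a(s)=e(s')+\theta\,\delta\,\big(x(\bar b)-e(s')\big)-c,\qquad \varepsilon\le c\le2L\varepsilon=\eta\delta. \tag{2}$$
Here $\theta=1$ if the path from $s$ to $s'$ advances from the end of lane 1, and $\theta=0$ otherwise. The middle term has absolute value at most $4\delta$. It is nonnegative in an enabled ring and nonpositive in a disabled one.

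For (b), take a leaver $s$ with the largest $e(s)$. Then $a(s)\le e(s')-\varepsilon\le e(s)-\varepsilon$.

For (c), we have $\theta=0$, and $e(s')\le e(s)$ by (1).

For (d), equation (1) shows that $e$ is constant on each lane and is larger on lane $\beta$ by at least $\eta\alpha/2\ge8\delta$. Let $s$ be in lane $\beta$. If the ring is disabled, then $a(s)\le e(s')-\varepsilon\le e(s)-\varepsilon$. If lane $1-\beta$ contains a leaver, then either $s'$ comes later in lane $\beta$ and (c) applies, or $s'$ is in lane $1-\beta$ and $a(s)\le e(s)-4\delta$.

For (e), list lane $1-\beta$ and then lane $\beta$. This list follows the ring and ends at $s^*$. Within a lane, $e$ increases by $\eta y_\rho/(2L)\ge8\delta$ at each step. Between the two lanes, it increases by at least $\eta(7\alpha/8-9\alpha/16)\ge8\delta$.

If $s^*$ leaves and $s\ne s^*$, then $s'$ comes later in the list than $s$, so $a(s)\ge e(s)+8\delta-\eta\delta$. If a state other than $s^*$ leaves, then $a(s^*)\le e(s^*)-4\delta$. If $s^*$ is the only leaver, then (2) with $\theta=1$ gives
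$$a(s^*)-e(s^*)\ge\delta(\alpha/2-8\eta)-\eta\delta\ge\varepsilon .\qquad∎$$

## V. Policy Iteration runs the program

Fix $\lambda\in[\lambda_0,1]$. The argument has three parts:

1. we extract two timing conditions shared by all our rules;
2. we show that under these conditions PI carries out one request correctly;
3. we iterate, and read the answer at the state $o$.

### A. Timing conditions

We allow *idle* steps, which switch nothing, and we extend each run by idle steps after it terminates. Step $t$ turns $\pi_t$ into $\pi_{t+1}$. For a positive integer $R$, a run is *$R$-regular* if every window of $R$ consecutive steps among the first $H=2^{K+1}ER$ steps satisfies the following.

- **(T1)** Every state that is improvable throughout the window is switched in it.
- **(T2)** For each lane, at most $W$ steps of the window switch the current last leaver of that lane.

*Lemma 7:* After suitable insertion of idle steps, the following holds on Example 1.

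(a) Every $W$-fair run is $W$-regular.

(b) Every run of the cyclic rule is $n$-regular.

(c) Let $\kappa$ and $\ell$ be positive integers with $3\kappa\ell\le W$. The run of any $\kappa$-balanced rule is $\kappa\ell n$-regular with probability at least $1-n^42^{K+2-\ell}$.

*Proof:* Part (a) is immediate.

For (b), count each turn of a state as a step. Then (T1) holds with $R=n$. When the last leaver of a lane is switched, all later states of the lane are advancing. Each of them is still advancing when its own turn comes in that sweep. So a sweep switches the last leaver at most once, and a window meets at most two sweeps.

For (c), let $\mu$ be the smallest conditional switching probability of an improvable state. At least one state is switched, so $\mu\ge1/(\kappa n)$. Perform the iteration with probability $1/(\kappa n\mu)$, and otherwise idle. This does not change the law of the sequence of distinct policies. Each improvable state is now switched, at each step, with conditional probability in $[1/(\kappa n),1/n]$.

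Let $R=\kappa\ell n$. A given state violates (T1) in a given window with probability at most $(1-1/(\kappa n))^R\le2^{-\ell}$. For a given lane and window, let $X$ be the count in (T2). Conditioning step by step gives $\mathbb E[2^X]\le(1+1/n)^R\le4^{\kappa\ell}$. Hence $\Pr(X>W)\le4^{\kappa\ell}2^{-W}\le2^{-\ell}$.

There are at most $2nH$ events to exclude. Since $E\le n$ and $R\le n^2$, a union bound gives the claim. ∎

We will use regularity in two ways.

- By Lemma 2, a preferred action is never abandoned. By (T1), an action that is preferred at all times in $[t,t')$ is therefore in use at all times in $[t+R,t']$.
- In a filter, and in a ring lane while the slope is nonpositive, no leaver other than the last can be switched (Lemmas 5(a) and 6(c)). By (T2), such a lane loses at most $W$ leavers in $R$ steps.

### B. Carrying out one request

Let $z$ be a word reached by the program, with colour $\beta$ and request $\rho^*$. The *waiting* rings at $z$ are $A_0$, $A_1$ and the rings $(j,z_{j+1})$ with $z_j=0$. They include $\rho^*$. By Lemma 3(a), under a policy that represents $z$, every ring that is neither waiting nor in $C(z)$ is disabled.

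A policy is *ready for $z$* if it represents $z$ and every waiting ring has

- more than $W(D+3)$ leavers in its filter, and
- more than $WE$ leavers in its lane $1-\beta$.

Every admissible policy is ready for the zero word.

*Lemma 8:* In an $R$-regular run, suppose that $\pi_t$ is ready for $z$ and $t+ER\le H$. Then some ring closes within $ER$ steps. At the first time this happens, the closed rings are exactly $C(z)\cup\{\rho^*\}$. Moreover, for every ring that is open at that time, all states of its filter and of its lane $\beta$ are leavers.

*Proof:* Shift time so that $t=0$. Let $T$ be the first time at which a ring passes from open to closed, or $T=ER$ if this does not happen by time $ER$.

*Step 1: the register settles.* By induction on time, the policy represents $z$ on $[0,T)$. Indeed, no ring closes before $T$, and the rings in $C(z)$ are enabled, so they stay closed through time $T$ by Lemma 6(a). A closed disabled ring opens within $R$ steps, unless time $T$ comes first, by Lemma 6(a) and (T1). An open disabled ring stays open through time $T$ by Lemma 6(b). The set of closed rings is therefore exactly $C(z)$ on $[R,T)$.

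*Step 2: the circuit settles.* By Lemma 3(b), the inputs carry $z$ on $[R,T)$. By Lemma 4 and induction on $d$, each signal of depth $d$ carries its correct Boolean value on $[(d+1)R,T)$. Thus on $[(D+1)R,T)$, the signal $q$ carries $\beta$, the signal $p_{\rho^*}$ carries 1, and every other $p_\rho$ carries 0.

*Step 3: the filters block transient errors.* The filter of a waiting ring starts with more than $W(D+3)$ leavers. It therefore contains a leaver throughout $[0,(D+3)R]$, whatever the circuit does. For $\rho\ne\rho^*$, Step 2 and Lemma 5(c) show that the whole filter leaves on $[(D+2)R,T]$. By Lemma 5(b), every waiting ring other than $\rho^*$ has nonpositive slope on $[0,T)$, and $\rho^*$ has nonpositive slope on $[0,(D+3)R]$.

*Step 4: no wrong ring closes.* In a waiting ring other than $\rho^*$, lane $1-\beta$ loses at most $WE$ leavers on $[0,T]$, so it always contains a leaver. Together with Step 1, this shows that only $\rho^*$ can close at time $T$. The same count shows that $\rho^*$ is open on $[0,(D+3)R]$. Hence $T>(D+3)R$.

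*Step 5: the other rings are reset.* On $[(D+2)R,T)$, every ring outside $C(z)\cup\{\rho^*\}$ is open and has slope zero. It is either disabled or has a leaver in lane $1-\beta$. By Lemma 6(d), all states of its lane $\beta$ prefer to leave. This interval contains at least $R$ steps, so they all leave at time $T$. Its filter leaves at time $T$ by Step 3.

*Step 6: the requested ring closes.* Suppose that $\rho^*$ is still open at time $T$. Then $T=ER$, and $\rho^*$ is open throughout $[0,T]$. By Lemma 5(d) and induction on $i$, the last $i$ states of its filter advance from time $(D+1+i)R$ onward. So Lemma 6(e) applies on $[T-3R,T)$.

While $s^*$ advances, some other state leaves, and so $s^*$ prefers to leave. Hence $s^*$ is a leaver at some time in $[T-3R,T-2R]$. It can then be switched only when it is the sole leaver. At such a step all other states keep advancing, and the ring would close. Thus $s^*$ remains a leaver through time $T$.

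All other states then prefer to advance on $[T-2R,T)$, so they advance on $[T-R,T]$. Consequently $s^*$ prefers to advance on $[T-R,T)$, and it advances at time $T$. This is a contradiction. ∎

### C. Main result

*Theorem 2:* Suppose the program makes $N$ moves and answers $\omega$. Consider an $R$-regular run on Example 1 from an admissible policy, with $\lambda\in[\lambda_0,1]$. The run passes through policies representing all the words of the program in order, and it returns a policy that uses action $\omega$ at $o$. Moreover, after any number of iterations up to $N$, the value of $o$ is more than $0.9$ below its optimum.

*Proof:* Apply Lemma 8 to a policy ready for $z$. If the request is a move to $z'$, the resulting policy represents $z'$ by Lemma 3(c). The waiting rings at $z'$ are open, so their filters and their lanes $\beta$ consist of leavers. The colour of $z'$ is $1-\beta$, and hence the policy is ready for $z'$.

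After $N+1\le2^K$ applications, which take at most $H/2$ steps, the ring $A_\omega$ closes. It is always enabled, so it stays closed forever. At that moment, the filter and one lane of $A_{1-\omega}$ consist of leavers. The filter keeps a leaver for $R$ more steps, so the slope stays nonpositive and the lane also keeps a leaver. Thus $A_{1-\omega}$ stays open for these $R$ steps.

Whenever $A_\omega$ is closed and $A_{1-\omega}$ is open, their heads have total-reward values at least $1-\eta$ and at most $9\eta$, respectively. Then $o$ prefers action $\omega$, and it adopts this action within the $R$ steps. Whenever both rings are closed, they are identical cycles with the same target. The two actions at $o$ then have exactly the same appeal, for every $\lambda$. So $o$ is never switched again.

Each application of Lemma 8 contains a step that is not idle. Both answer rings are therefore open after any number of iterations up to $N$. By Lemma 2, the value of $o$ is then at most $9\eta+\varepsilon/2$, while its optimum is at least $1-\eta-\varepsilon/2$. The difference exceeds $0.9$ because $\varepsilon\le\eta\le2^{-10}$. ∎

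*Theorem 3 (Main Theorem):* Given a quantified Boolean formula $\Phi$ and positive integers $W_0,\kappa,\sigma$ in unary, one can build in polynomial time:

- an MDP with at most two actions per state, all of whose policies are proper;
- a state $o$ with actions 0 and 1;
- a rational number $\lambda_0<1$.

All but a fraction $2^{-\sigma}$ of the policies are admissible, and one of them is explicit. For every $\lambda\in[\lambda_0,1]$ and every admissible initial policy, Algorithm 1 returns a policy whose action at $o$ is the truth value of $\Phi$

1. on every $W_0$-fair run;
2. under the cyclic rule, for the numbering given by the construction;
3. with probability at least $1-2^{-\sigma}$, under every $\kappa$-balanced rule.

*Proof:* Apply Example 1 to the program of Lemma 1(b), with $W=3\kappa\ell$. Take for $\ell$ the least integer such that $\ell\ge W_0$ and
$$\ell\ge K+2+\sigma+4\log_2n .$$
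By Property 1, $n$ is polynomial in $\ell$, $\kappa$ and the size of $\Phi$. So $\ell$ is polynomially bounded, and the construction takes polynomial time. Property 2 bounds the fraction of inadmissible policies by $2^{-\sigma}$. A $W_0$-fair run is $W$-fair, and the failure probability in Lemma 7(c) is at most $2^{-\sigma}$. Lemma 7 and Theorem 2 now give the three statements. ∎

*Corollary 1:* Given a discounted MDP, an initial policy and an action, it is PSPACE-complete to decide whether the policy returned by greedy PI uses that action.

For every fixed $\kappa$ and every $\kappa$-balanced rule, it is PSPACE-hard to distinguish whether the returned policy uses the action with probability at least $0.99$ or at most $0.01$. This remains true when the initial policy is uniformly random. In particular, it applies to the all-but-one rule, to Random PI and to the Random-Edge simplex method.

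*Proof:* Deciding quantified Boolean formulas is PSPACE-complete [17]. Apply Theorem 3 with $W_0=1$, $\sigma=8$ and $\lambda=\lambda_0$. For membership, greedy PI can be simulated in polynomial space by storing only its current policy. ∎

The discount factor must be part of the input here, unless P = PSPACE: for fixed $\lambda<1$, greedy PI terminates in polynomial time [18].

*Corollary 2:* For all $K,W\ge2$, there is an MDP with $n=O(W^2K\log K)$ states and $1/(1-\lambda_0)\le(2^KW)^{O(1)}$ that has the following property. For every $\lambda\in[\lambda_0,1]$, every $W$-fair run from an admissible policy needs at least $2^K$ iterations to bring the value of $o$ within $0.9$ of its optimum.

For fixed $\kappa$ and a suitable $W=O(K)$, the same bound holds for every $\kappa$-balanced rule, from a uniformly random initial policy, with probability at least $1-2^{-K}$. In that case $n=O(K^3\log K)$.

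*Proof:* Apply Theorem 2 and Lemma 7 to the program of Lemma 1(a). The bounds on $n$ and $\lambda_0$ follow from Property 1 and the choice of parameters. For balanced rules, choose $W$ as in the proof of Theorem 3, with $W_0=1$ and $\sigma=K+1$. ∎

For greedy PI alone, the bound of [6], [11] is stronger in terms of the number of states. The interest of Corollary 2 is that one MDP serves for all these rules, and for almost all initial policies.

## VI. Conclusions and perspectives

The collapse observed in [11] under the all-but-one rule is a feature of the example tested there. On Example 1, with a discount factor close enough to 1, PI can drop switches at random, delay them adversarially within a prescribed bound, or start from a random policy. With overwhelming probability it still performs the prescribed computation, move by move. A rule that is polynomial in the worst case must therefore favor some improvable states over others by more than any constant factor. Recent strongly polynomial multi-switch rules for deterministic MDPs [16] do give a special role to the switch of largest gain.

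The construction has limits. It needs on the order of $W^2$ states per ring, so it says nothing about delays of $\sqrt n$ or more. Some restriction on the delays is necessary in Corollary 2. Indeed, a suboptimal policy always has an improving switch toward any fixed optimal policy, so there is always an $n$-fair run of at most $n$ iterations. The range between $\sqrt n$ and $n$ is not settled by our argument.

The construction also relies on exponentially small probabilities and on exact cancellations. We do not know whether the computation can be made to survive the numerical perturbations of [3] together with the omitted switches, or whether it can be carried out by greedy PI on deterministic MDPs.
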